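\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}_b}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}

\begin{document}

\title{Fully coupled averaging without ergodicity for nondegenerate systems of HJB-Isaacs equations with jumps}
\author{Claude}
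\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the system of Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations of a zero-sum game for a jump diffusion with finitely many regimes. The regime switches at rates $\lambda q_{ij}(x,u,v)$, which depend on the state and on both controls, and we let $\lambda\to\infty$. No ergodicity is assumed. The coefficients are bounded in the state, Lipschitz and independent of time, the driver satisfies the usual monotonicity conditions, and $q_{ij}(x,u,v)\le e^{L_q|x-y|}q_{ij}(y,u,v)$. The controlled diffusion is uniformly nondegenerate; this is not needed if the rates do not depend on $x$. We prove that the lower value functions converge for all payoffs if and only if each finite-state stochastic game obtained by freezing $x$ has an asymptotic value for every running payoff. In particular, they converge whenever the control sets are semialgebraic and the rates are semialgebraic in the controls. This extends the Bewley-Kohlberg theorem to such stochastic differential games. The limit is generated by a strongly coupled stationary system, for which we prove existence and uniqueness of a bounded Lipschitz viscosity solution when the discount rate is large. A main step is a Lipschitz estimate for the stationary problem that does not depend on the size of the rates.
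\end{abstract}

\section{Introduction}

Fix a horizon $T>0$, compact metric spaces $U$ and $V$, and a set of regimes $\M=\{1,\dots,m\}$. This paper concerns the behavior, as $\lambda\to\infty$, of the solution $W^\lambda=(W_1,\dots,W_m)$ of
\begin{equation}\label{main}
\left\{
\begin{aligned}
&\partial_tW_i+\sup_{u\in U}\inf_{v\in V}\Big\{\cL^i_{u,v}W_i+b_i\cdot DW_i+f_i\big(x,W,DW_i\sigma_i,\cC^i_{u,v}W_i,u,v\big)\\
&\hspace{3.2cm}+\lambda\sum_{j\ne i}q_{ij}(x,u,v)(W_j-W_i)\Big\}=0\quad\text{in }[0,T)\times\R^n,\\
&W_i(T,x)=\Phi_i(x),\qquad i\in\M.
\end{aligned}\right.
\end{equation}
Here $b_i,\sigma_i$ are evaluated at $(x,u,v)$, $\gamma_i$ is evaluated at $(x,u,v,e)$, and
\begin{align*}
\cL^i_{u,v}\varphi(x)&=\tfrac12\tr\big(\sigma_i\sigma_i^*D^2\varphi(x)\big)+\int_E\big[\varphi(x+\gamma_i)-\varphi(x)-D\varphi(x)\cdot\gamma_i\big]\nu(de),\\
\cC^i_{u,v}\varphi(x)&=\int_E\big[\varphi(x+\gamma_i)-\varphi(x)\big]\rho(e)\nu(de).
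\end{align*}
For fixed $\lambda$, Luo, Li, Li and Wei \cite{LLLW} represented the solution of such a system as the lower value of a zero-sum game with two Poisson random measures, extending \cite{BBP,BHL,PPR}. The last term in the braces means that the regime jumps from $i$ to $j$ at rate $\lambda q_{ij}$. The regime drives the state, the state drives the regime, and the players control both.

We ask whether the value has a limit when the regime is fast. Freezing $x$ leaves a stochastic game on $\M$. For a continuous running payoff $h:U\times V\to\R^m$, its discounted lower value $a=R^\lambda(x,h)$ is the solution of
\begin{equation}\label{shapley}
a_i=\sup_{u\in U}\inf_{v\in V}\Big\{h_i(u,v)+\lambda\sum_{j\ne i}q_{ij}(x,u,v)(a_j-a_i)\Big\},\qquad i\in\M .
\end{equation}
We say that the frozen games have an \emph{asymptotic value} if
\begin{equation}\tag{AV}\label{AV}
R(x,h):=\lim_{\lambda\to\infty}R^\lambda(x,h)\ \text{ exists for all $x$ and all $h$.}
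\end{equation}
The vector $R(x,h)$ is allowed to have different components.

Our main result is Theorem \ref{thm-main}. It assumes time-independent Lipschitz data, bounded in $x$, the monotonicity conditions of \cite{LLLW}, and rates with $q_{ij}(x,u,v)\le e^{L_q|x-y|}q_{ij}(y,u,v)$. It also assumes that the diffusion is uniformly nondegenerate, unless the rates are independent of $x$. Under these assumptions, \emph{$W^\lambda$ converges for all payoffs $(f,\Phi)$ if and only if \eqref{AV} holds.} Condition \eqref{AV} is automatic when each player has finitely many actions, pure or mixed, and more generally for semialgebraic control sets and rates.

Averaging for Isaacs equations has been developed under ergodicity of the fast dynamics, so that the limit forgets the fast variable. The general theory is due to Alvarez and Bardi \cite{AB} and rests on the perturbed test function method of Evans \cite{Ev}. Altman and Gaitsgory \cite{AG} treated games with a fast ergodic Markov chain. Mitake and Tran \cite{MT} treated Hamilton-Jacobi systems with fast irreducible switching, including their initial layers. Mao and Shao \cite{MS} studied uncontrolled ergodic chains with state-dependent rates, and Yin and Zhang \cite{YZ} studied chains with a prescribed decomposition into classes. In a general game no such decomposition is given, because the players decide which regimes communicate.

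When there is no slow state, ergodicity is known to be unnecessary. Bewley and Kohlberg \cite{BK} proved that finite stochastic games have an asymptotic value. Bolte, Gaubert and Vigeral \cite{BGV} extended this to large classes of definable games, and Vigeral \cite{Vi} showed that it fails for general compact action sets. To our knowledge, no corresponding theorem has been published for a controlled diffusion coupled with such a game. The present paper contributes the following.

(i) We prove a Lipschitz estimate for the discounted stationary version of \eqref{main} which involves the rates only through $L_q$ (Theorem \ref{thm-lip}). Doubling variables produces an error of order $\lambda|x-y||W_j-W_i|$. Under ergodicity $W_j-W_i$ is formally of order $1/\lambda$, but here it is of order one. We absorb the error by composing the solution with a convex function whose corners move with the solution.

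(ii) We identify the stationary limit system and prove that it has a unique bounded Lipschitz viscosity solution (Theorems \ref{thm-ex} and \ref{thm-un}). Each of its equations may contain the Hessians of all components, so the usual comparison theory for weakly coupled systems \cite{IK} does not apply. For state-dependent rates, regularization leaves an error that is bounded but does not tend to zero. We use this bound only to show that a contact set has positive measure, and then compare the unregularized solutions at almost every contact point.

(iii) We deduce the convergence criterion for \eqref{main} and determine the effective terminal condition. The limit can average regimes with weights that depend on the solution itself (Example \ref{ex1}). The criterion is false if the rates are merely Lipschitz (Example \ref{ex2}). The case of a degenerate diffusion together with state-dependent rates is not covered.

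Section 2 contains the assumptions and the facts we need about the frozen game and about contact sets. The Lipschitz estimate is proved in Section 3. Section 4 treats the limit system and the convergence theorem. Two lemmas on short-time behavior are proved in the Appendix.

\section{Preliminaries}

\subsection{Some notations}

We write $\|\cdot\|$ for the supremum norm of a vector in $\R^m$ or of a function. We put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|g\|_*=\|g/\langle\cdot\rangle\|$. The bounded Lipschitz maps $\R^n\to\R^m$ form the space $\Lip$. Inequalities and absolute values in $\R^m$ are componentwise, and a scalar added to a vector is added to each component. For $a\in\R^m$ let $I(a)=\{i:a_i=\max_ja_j\}$. Let $\cH=C(U\times V;\R^m)$. Vectors are viewed as constant elements of $\cH$, and $\max h_i$ denotes the maximum over $U\times V$.

Let $\nu$ be a measure on $E=\R^{n'}\setminus\{0\}$ with $\int(1\wedge|e|^2)\,\nu(de)<\infty$. All coefficients are Borel, and continuous in the variables other than $e$. The following assumptions are in force throughout, with finite constants $L$ and $L_q$.

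\begin{description}
\item[(H1)] $b_i$, $\sigma_i$ and $\gamma_i/(1\wedge|e|)$ are bounded by $L$ and $L$-Lipschitz in $x$. Moreover $0\le\rho(e)\le L(1\wedge|e|)$.
\item[(H2)] $f_i(x,a,z,k,u,v)$ is $L$-Lipschitz in each of $x,a,z,k$, and nondecreasing in $k$ and in $a_j$ for $j\ne i$. The function $f_i(\cdot,0,0,0,\cdot,\cdot)$ is bounded, and $\Phi\in\Lip$.
\item[(H3)] $q_{ij}$ is bounded, and $0\le q_{ij}(x,u,v)\le e^{L_q|x-y|}q_{ij}(y,u,v)$ for all $x,y,u,v$.
\item[(H4)] Either (a) $\sigma_i\sigma_i^*\ge2\kappa\,\mathrm{Id}$ for some $\kappa>0$, or (b) $L_q=0$.
\end{description}
For example, (H3) holds for $q_{ij}=\vartheta_{ij}(x,u,v)q^0_{ij}(u,v)$ if $q^0_{ij}\ge0$ and $\vartheta_{ij}$ is Lipschitz in $x$ and lies between two positive constants. Nothing is required of the zeros of $q^0$.

A \emph{test function at $x$} is a bounded continuous function $\varphi$ that has a second order Taylor expansion at $x$. Its \emph{jet} is $(D\varphi(x),D^2\varphi(x))$. Then $\cL^i_{u,v}\varphi(x)$ and $\cC^i_{u,v}\varphi(x)$ are well defined and continuous in $(u,v)$, and they involve only values of $\varphi$ in $\bar B(x,L)$. For each $\eta>0$, a partition of unity gives $\phi\in C_b^\infty$ such that
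\begin{equation}\label{smooth}
\begin{gathered}
\phi=(\text{Taylor polynomial of }\varphi)+\eta|\cdot-x|^2\ \text{ near }x,\\
\phi>\varphi\ \text{ off }x,\qquad \phi\le\varphi+2\eta|\cdot-x|^2\ \text{ on }\bar B(x,L+1).
\end{gathered}
\end{equation}
Replacing $\varphi$ by $\phi$ changes both operators at $x$ by $O(\eta)$. Hence such test functions may be used in the usual viscosity inequalities.

\subsection{The frozen stochastic game}

For continuous rates $q=(q_{ij}(u,v))$, $a\in\R^m$ and $h\in\cH$, set
\[
G_i(q,a,h)=\sup_u\inf_v\Big\{h_i(u,v)+\sum_{j\ne i}q_{ij}(u,v)(a_j-a_i)\Big\}.
\]
As only $h_i$ matters, we also allow a scalar function in the last slot of $G_i$. We write
\[
(a,k)\lhd(c,h)\quad\text{if there is $i\in I(a-c)$ with }\max(k_i-h_i)\ge0 .
\]
This relation on $\R^m\times\cH$ is closed under limits, but it is not transitive. If $i\in I(a-c)$, then $a_j-a_i\le c_j-c_i$ for all $j$. Therefore
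\begin{equation}\label{basic}
i\in I(a-c)\ \text{ and }\ G_i(q,a,k)\ge0\ge G_i(q,c,h)\quad\Longrightarrow\quad\max(k_i-h_i)\ge0 .
\end{equation}
Equation \eqref{shapley} reads $G(\lambda q(x),a,h-a)=0$. It has a unique solution, since the map $a\mapsto(G(\lambda q(x),a,h)+\mu a)/(1+\mu)$ is a contraction for large $\mu$. By \eqref{basic}, $R^\lambda(x,\cdot)$ is nonexpansive. Also $R^\lambda(x,0)=0$.

The next device makes an inequality for $G$ robust under small relative changes of the rates. Define
\[
\chi_i^+(a)=\sum_{l\in\M}a_i\vee a_l,\qquad \chi^-_i(a)=\sum_{l\in\M}a_i\wedge a_l,\qquad n_i(a)=\#\{l:a_l\le a_i\}-\tfrac12,
\]
and
\[
\cT^\pm_\eps(c,h)=\big(c+\eps\chi^\pm(c),\ h\pm m\eps|h|\big).
\]

\begin{lemma}\label{tilt}
Let $0\le\eps\le1/m$ and $e^{-\eps/8}q\le q'\le e^{\eps/8}q$. Put $\tilde a=a+\eps\chi^+(a)$ and $s=1+\eps n_i(a)$. Then
\begin{equation}\label{corner}
\tilde a_j-\tilde a_i\ge s\big(a_j-a_i+\tfrac\eps4|a_j-a_i|\big),\qquad j\in\M,
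\end{equation}
and $G_i(q',\tilde a,sh)\ge sG_i(q,a,h)$. Moreover,
\begin{equation}\label{robust}
G(q,c,h)=0\quad\Longrightarrow\quad G\big(q',\cT_\eps^-(c,h)\big)\le0\le G\big(q',\cT_\eps^+(c,h)\big).
\end{equation}
\end{lemma}

\begin{proof}
At $r=a_i$, the convex function $r\mapsto\sum_lr\vee a_l$ has right derivative $n_i+\frac12$ and left derivative at most $n_i-\frac12$. Since $s\le2$, this gives \eqref{corner}. We have $e^{-\eps/8}(1+\frac\eps4)\ge1\ge e^{\eps/8}(1-\frac\eps4)$. Hence $q'_{ij}(\tilde a_j-\tilde a_i)\ge sq_{ij}(a_j-a_i)$ for either sign of $a_j-a_i$, which is the second claim. As $sh_i\le h_i+m\eps|h_i|$, the inequality for $\cT^+_\eps$ follows. For $\cT^-_\eps$, apply the termwise inequality to $-c$ and use $\chi^-(c)=-\chi^+(-c)$.
\end{proof}

Under \eqref{AV} we define
\[
\cZ(x)=\{(c,h)\in\R^m\times\cH:\ c=R(x,c+h)\}.
\]

\begin{lemma}\label{Z}
Assume \eqref{AV} and fix $x$.

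{\rm(i)} $(c,h)\in\cZ(x)$ if and only if there are $(c^\lambda,h^\lambda)\to(c,h)$ with $G(\lambda q(x),c^\lambda,h^\lambda)=0$.

{\rm(ii)} If $(c,h)\in\cZ(x)$ and $s,s'>0$, then $(sc,s'h)\in\cZ(x)$.

{\rm(iii)} If $(a,k)\lhd\zeta$ and $\zeta\lhd(a',k')$ for all $\zeta\in\cZ(x)$, then $(a,k)\lhd(a',k')$.
\end{lemma}

\begin{proof}
(i) Given $(c,h)\in\cZ(x)$, take $c^\lambda=R^\lambda(x,c+h)$ and $h^\lambda=c+h-c^\lambda$. Conversely, pass to the limit in $c^\lambda=R^\lambda(x,c^\lambda+h^\lambda)$ using nonexpansiveness.

(ii) Use (i) and the identity $G(\frac{s'}s\lambda q,sc,s'h)=s'G(\lambda q,c,h)$.

(iii) For $\theta>0$ let $c=R(x,a+\theta k)$. By (ii), $\zeta=(c,k+(a-c)/\theta)$ belongs to $\cZ(x)$. The relation $(a,k)\lhd\zeta$ gives $a\le c$. The relation $\zeta\lhd(a',k')$ gives $j\in I(c-a')$ with $c_j-a_j\le\theta\max(k_j-k'_j)$. Thus
\[
\max_i(a_i-a_i')\le c_j-a_j'\le a_j-a'_j+\theta\max(k_j-k'_j).
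\]
For small $\theta$ this forces $j\in I(a-a')$, and then $\max(k_j-k'_j)\ge0$.
\end{proof}

The following sufficient condition for \eqref{AV} is proved by the method of \cite{BK,BGV}. The continuity estimate in its proof is a version of a result of Solan \cite{So}.

\begin{proposition}\label{semialg}
Let $U,V$ be compact semialgebraic sets. Suppose that, for each $x$, every $q_{ij}(x,\cdot,\cdot)$ is the product of a positive continuous function and a continuous semialgebraic function. Then \eqref{AV} holds.
\end{proposition}

\begin{proof}
Suppose first that $h$ and the positive factors are polynomials. By the Tarski-Seidenberg theorem, $\lambda\mapsto R^\lambda(x,h)$ is semialgebraic. It is bounded, so it converges.

In general we approximate uniformly by polynomials. The dependence on $h$ is nonexpansive. For the rates, let $q,q'$ be as in Lemma \ref{tilt}, and let $c,a$ be the corresponding solutions of \eqref{shapley}. By \eqref{basic} and \eqref{robust}, $(a,h-a)\lhd\cT_\eps^-(c,h-c)$. This gives $a\le c+4m\eps\|h\|$. By symmetry $\|a-c\|\le4m\eps\|h\|$, uniformly in $\lambda$.
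\end{proof}

\subsection{Contact sets}

We use three classical facts. A semiconvex function has a second order expansion almost everywhere \cite[Theorem A.2]{CIL}. If two functions with this property differ by a constant on a measurable set, their jets agree almost everywhere on that set, by the density theorem; we call this \emph{locality}. Finally, suppose that a continuous function is semiconvex near a global maximum point. Then an arbitrarily small perturbation in $C_b^2$ moves the global maximum to a nearby point outside any given null set. This follows from Jensen's lemma \cite[Lemma A.3]{CIL}, after making the maximum strict and cutting off the linear perturbation.

Let $F:\R^n\to\R$ be bounded and continuous, let $K>0$, and let $B$ be a closed ball. We denote by $\Gamma(F,K,B)$ the compact set of points that maximize $F-\frac K2|\cdot-y|^2$ for some $y\in B$. Let $\cE^KF$ be the infimum of all paraboloids with Hessian $K\,\mathrm{Id}$ that lie above $F$. This function is bounded, semiconcave, nonincreasing in $K$, and equal to $F$ on $\Gamma(F,K,B)$. We set $\cE_KF=-\cE^K(-F)$. The next lemma is the sliding paraboloid estimate, see \cite{Sa}.

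\begin{lemma}\label{abp}
{\rm(i)} If $F$ is semiconvex, then $|\Gamma(F,K,B)|>0$.

{\rm(ii)} Assume {\rm(H4)(a)}. Let $F_\alpha\to F$ uniformly, where each $F_\alpha$ is bounded and semiconvex. Suppose that $\max_{i,u,v}\cL^i_{u,v}F_\alpha\ge-C_0$ a.e.\ in a fixed neighborhood of $\Gamma(F,K,B)$, with $C_0\ge0$. Then
\[
|\Gamma(F,K,B)|\ge c_0(1+C_0/K)^{-n}|B|,
\]
where $c_0>0$ depends only on $n,L,\nu,\kappa$.
\end{lemma}

\begin{proof}
On its contact set $\Gamma$, a semiconvex function $F$ is touched from both sides by paraboloids of fixed openings. So $x\mapsto x-DF(x)/K$ is a Lipschitz map of $\Gamma$ onto $B$. The area formula gives $|B|\le\int_\Gamma\det(\mathrm{Id}-D^2F/K)$, which proves (i).

At almost every contact point of $F_\alpha$ we have $D^2F_\alpha\le K\,\mathrm{Id}$, and the integral in $\cL^i_{u,v}F_\alpha$ is at most $CK$. The hypotheses of (ii) then give $0\le K\,\mathrm{Id}-D^2F_\alpha\le C(K+C_0)\mathrm{Id}$. Any neighborhood of $\Gamma(F,K,B)$ contains $\Gamma(F_\alpha,K,B)$ for large $\alpha$, so (ii) follows from the area formula for $F_\alpha$.
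\end{proof}

\section{Stochastic Differential Games with Fast Switching}

We first recall the theory for fixed $\lambda$. System \eqref{main} is of the type studied in \cite{LLLW}, with driver $f_i+\lambda\sum_jq_{ij}(a_j-a_i)$. This driver becomes globally Lipschitz if the $a_j$ in the sum are truncated at a high level, and barriers depending only on $t$ show that the truncation is inactive. By \cite[Theorems 4.1 and 4.2]{LLLW}, \eqref{main} has a unique bounded continuous viscosity solution $W^\lambda$, which is the lower value function. (The auxiliary Poisson intensity called $\lambda$ in \cite{LLLW} is unrelated to our parameter.) Since the driver is nondecreasing in $a_j$, $j\ne i$, the usual comparison principle holds \cite{BI,IK}. We write $S^\lambda(s)\Phi=W^\lambda(T-s,\cdot)$.

Most of the work concerns the game with infinite horizon and discount rate $1/\tau$. For $g\in\Lip$, $a\in\R^m$ and a test function $\varphi$ at $x$, define a function of $(u,v)$ by
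\[
H_i[\varphi,a](x)=\cL^i_{u,v}\varphi+b_i\cdot D\varphi+f_i\big(x,a,D\varphi\,\sigma_i,\cC^i_{u,v}\varphi,u,v\big)+\frac{g_i(x)-a_i}{\tau}.
\]
Put $H[w](x)=(H_i[w_i,w(x)](x))_{i\in\M}$. The stationary system is
\begin{equation}\label{stat}
G\big(\lambda q(x),w(x),H[w](x)\big)=0\quad\text{in }\R^n.
\end{equation}
We always assume $0<\tau\le\tau_0$, where $\tau_0$ is small in terms of $L$, $\nu$ and the dimensions. Then \eqref{stat} has a unique bounded continuous viscosity solution $J^\lambda_\tau g$. By comparison, it is the uniform limit as $T\to\infty$ of the values at time $0$ for the driver $f_i+(g_i-a_i)/\tau$.

Adding one function to all components does not change the switching term. We can therefore add multiples of $1$ or of $\langle x\rangle$ to a solution and use comparison. For $s\le T$ and $C$ independent of $\lambda$, this gives
\begin{equation}\label{contr}
\|S^\lambda(s)\Phi-S^\lambda(s)\Phi'\|_*\le C\|\Phi-\Phi'\|_*,\qquad
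\|J_\tau^\lambda g-J^\lambda_\tau g'\|_*\le\frac{\|g-g'\|_*}{1-C\tau}.
\end{equation}
The same bounds hold for $\|\cdot\|$, and $S^\lambda(s)\Phi$ and $J_\tau^\lambda g$ are bounded uniformly in $\lambda$, $s$ and $\tau$.

The maps $J^\lambda_\tau$ are thus the resolvents of a quasi-dissipative operator on the bounded uniformly continuous functions. The Crandall-Liggett theorem \cite{CL} applies to its closure. The resulting semigroup gives a viscosity solution of \eqref{main}, because the implicit scheme is monotone and consistent \cite{BS}, so it equals $S^\lambda$. For $\Psi=J^\lambda_\tau g$, $s,s'\le T$ and large integers $p$, the estimates of \cite{CL} read
\begin{equation}\label{CL}
\|S^\lambda(s)\Psi-(J^\lambda_{s/p})^p\Psi\|\le\frac{C\|\Psi-g\|}{\tau\sqrt p},\qquad
\|S^\lambda(s)\Psi-S^\lambda(s')\Psi\|\le\frac{C\|\Psi-g\|}\tau|s-s'|,
\end{equation}
again with $C$ independent of $\lambda$.

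\subsection{Regularization}

For $\alpha>0$ and a bounded continuous $w:\R^n\to\R^m$, let
\[
\ow_i(x)=\sup_y\big\{w_i(y)-\tfrac\alpha2|x-y|^2\big\},\qquad \uw_i(x)=\inf_y\big\{w_i(y)+\tfrac\alpha2|x-y|^2\big\}.
\]
The function $\ow_i+\frac\alpha2|\cdot|^2$ is convex. Where $\ow_i$ is differentiable, the supremum is attained only at $x_i^*=x+D\ow_i(x)/\alpha$. If $w$ is $N$-Lipschitz, so is $\ow$. In that case, with $\ell=N/\alpha$,
\[
|x_i^*-x|\le\ell,\qquad 0\le\ow-w\le N\ell/2 .
\]
All statements about $\ow$ and subsolutions have symmetric versions for $\uw$ and supersolutions. The order of $\sup$ and $\inf$ plays no role in the proofs.

The next lemma is a nonlocal form of a standard computation, compare \cite{Is}.

\begin{lemma}\label{transfer}
Suppose that the functions $\ow_i$, $i\in I\subset\M$, have second order expansions at $x$ with a common jet. Let $x^*$ be their common maximizer and $d=|x-x^*|$. For each $\eta>0$ there are test functions $\varphi_i$ at $x^*$, $i\in I$, with a common jet, which touch $w_i$ from above at $x^*$ and satisfy
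\[
H_i[\varphi_i,w(x^*)](x^*)\le H_i[\ow_i,\ow(x)](x)+C_1d-\alpha d^2+C\eta .
\]
The constants $C_1$ and $C$ do not depend on $w$, $\alpha$ or $\eta$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be obtained from $\ow_i$ as in \eqref{smooth}, and set $\varphi_i(y)=\inf_\xi\{\phi_i(\xi)+\frac\alpha2|y-\xi|^2\}$. Then $\varphi_i\ge w_i$, with equality at $x^*$. For $y=x^*$ the only minimizer is $\xi=x$, and it is nondegenerate because $D^2\phi_i(x)\ge(2\eta-\alpha)\mathrm{Id}$. Hence, near $x^*$, $\varphi_i$ is a quadratic polynomial whose jet does not depend on $i$.

The function $\varphi_i(y)-\phi_i(\xi)-\frac\alpha2|y-\xi|^2$ is nonpositive and vanishes at $(x^*,x)$. So $D\varphi_i(x^*)=D\phi_i(x)=\alpha(x^*-x)$. Differentiate this function twice along the columns of $(\sigma_i(x^*),\sigma_i(x))$, and evaluate it at $(x^*+\gamma_i(x^*),x+\gamma_i(x))$. By (H1) we obtain
\[
\cL^i_{u,v}\varphi_i(x^*)\le\cL^i_{u,v}\phi_i(x)+C\alpha d^2,\qquad \cC^i_{u,v}\varphi_i(x^*)\le\cC^i_{u,v}\phi_i(x)+C\alpha d^2 .
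\]
Moreover,
\begin{equation}\label{shift}
w(x^*)\le\ow(x)+\tfrac\alpha2d^2,\quad\text{with equality in the components }i\in I.
\end{equation}
By (H2), the total error is at most $C\eta+C_1d+C\alpha d^2-\alpha d^2/(2\tau)$, where $C_1=L+\mathrm{Lip}(g)/\tau$. The claim follows because $\tau\le\tau_0$.
\end{proof}

If $w$ solves \eqref{stat}, we apply the lemma with $I=\{i\}$, use \eqref{shift} in the switching term, and let $\eta\to0$. For a.e.\ $x$ and all $i$, this gives
\begin{equation}\label{aelambda}
G_i\big(\lambda q(x_i^*),\ \ow(x),\ H_i[\ow](x)+C_1|x-x_i^*|-\alpha|x-x_i^*|^2\big)\ge0 .
\end{equation}

We also need a lower bound for $\chi^+(\ow)$. Let $w$ be $N$-Lipschitz, let $a=\ow(x)$, and let $0\le\beta\le n_i(a)+\frac12$. We have $\chi_i^+(\ow)\ge(n_i(a)+\frac12)\ow_i+\sum_{l:\,a_l>a_i}\ow_l$, with equality at $x$. By semiconvexity there is a paraboloid $\pi$ such that
\begin{equation}\label{below}
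\chi_i^+(\ow)\ge\beta\ow_i+\pi\ \text{ with equality at }x,\qquad D^2\pi=-m\alpha\,\mathrm{Id},\qquad|D\pi(x)|\le mN.
\end{equation}

\begin{lemma}\label{maxpr}
Let $w,w'$ be bounded and continuous, $F=\max_i(w_i-w'_i)$, and $\mu\ge0$. Suppose that each set $\Gamma(F,K,B)$ with $K\le1$ contains a point $x$ with the following property. There are $i\in I(w(x)-w'(x))$ and test functions $\varphi,\varphi'$ at $x$ such that $\varphi-\varphi'\le\cE^KF$, with equality at $x$, and
\[
\max\big(H_i[\varphi,w(x)](x)-H_i[\varphi',w'(x)](x)\big)\ge-\mu .
\]
Then $F\le2\tau\mu$.
\end{lemma}

\begin{proof}
Let $F(x_0)>0$, $B=\bar B(x_0,1)$, and let $K$ be small. Take $x$ as in the statement, with vertex $y\in B$. Then $F(x)\ge F(x_0)-K/2>0$ and $K|x-y|\le2\sqrt{K\|F\|}$. The function $\varphi-\varphi'-\frac K2|\cdot-y|^2$ has a global maximum at $x$. By (H1) and (H2), the difference of the Hamiltonians is at most $C(K+K|x-y|)+(L-1/\tau)F(x)$. Since $L\le1/(2\tau)$, letting $K\to0$ gives $F(x_0)\le2\tau\mu$.
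\end{proof}

\subsection{A Lipschitz estimate independent of the switching speed}

\begin{theorem}\label{thm-lip}
Assume {\rm(H1)--(H4)}, $\tau\le\tau_0$ and $g\in\Lip$. Then $J_\tau^\lambda g$ has a Lipschitz constant that is independent of $\lambda$ and depends on the rates only through $L_q$.
\end{theorem}

\begin{proof}
Let $w=J^\lambda_\tau g$, and let $M$ be a bound for $\|w\|$ that does not depend on the rates.

\emph{Step 1: a bound for fixed $\lambda$.} Replacing $q(x_i^*)$ by $q(x)$ in \eqref{aelambda} costs at most $2mM\lambda L_q\|q\||x-x^*_i|$. With $C_2=C_1+2mM\lambda L_q\|q\|$, we get $G(\lambda q,\ow,H[\ow]+C_2^2/(4\alpha))\ge0$ a.e. The symmetric inequality holds for $\uw$. By \eqref{basic} and Lemma \ref{abp}(i), Lemma \ref{maxpr} applies to $\ow$ and $\uw$, with $\varphi=\ow_i$ and $\varphi'=\uw_i$. Hence $\ow-\uw\le\tau C_2^2/\alpha$, and
\[
w_i(y)-w_i(x)\le\tfrac\alpha2|x-y|^2+\tau C_2^2/\alpha\qquad\text{for all }\alpha>0.
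\]
So $w$ is Lipschitz with constant $\sqrt{2\tau}\,C_2$. This proves the theorem if $L_q=0$.

\emph{Step 2: an iteration over scales.} Now assume (H4)(a) and $L_q>0$. Let $N=\max\{1,\mathrm{Lip}(w)\}$, which is finite by Step 1. From here on, constants depend on the rates only through $L_q$, and not on $N$. Put $\Lambda=8L_q$ and
\[
\omega(r)=\sup_{i,\ |x-y|\ge r}\Big\{\frac{w_i(x)-w_i(y)}{|x-y|}+\Lambda\chi_i^+(w(x))\Big\}.
\]
We claim that there are $r_0>0$ and $C$ such that
\begin{equation}\label{iter}
\omega(r/2)\le\omega(r)+CN\sqrt r,\qquad 0<r\le r_0 .
\end{equation}
Summing \eqref{iter} over $r,r/2,r/4,\dots$ gives $N\le1+2M/r+2\Lambda mM+4CN\sqrt r$. Choosing $r$ small then proves the theorem.

To prove \eqref{iter}, we use a concave penalization in the manner of Ishii and Lions \cite{IL}. Take $\ell=r^{3/2}$, $\alpha=N/\ell$ and $\Theta=C_3N/\sqrt r$, where $C_3$ will be chosen below. With $z=x-y$, let
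\[
\eps(z)=\Lambda(|z|+2\ell),\qquad\psi(t)=\big(\omega(r)+\Lambda mN\ell\big)t+\Theta r^2(1-e^{-t/r}),
\]
and, for $0<\eta\le1$,
\[
\Xi_i(x,y)=\ow_i(x)+\eps(z)\chi_i^+(\ow(x))-\uw_i(y)-\psi(|z|)-\eta\langle x\rangle .
\]
If $z=0$ or $|z|\ge r$, the definition of $\omega$ and the bounds on $\ow-w$ and $w-\uw$ give
\begin{equation}\label{Xi}
\max_i\Xi_i(x,y)\le(1+2\Lambda mM)N\ell .
\end{equation}
It suffices to prove \eqref{Xi} everywhere. Indeed, let $\eta\to0$, use $\uw\le w\le\ow$ and the monotonicity of $\chi^+$, and divide by $|z|\ge r/2$. This yields $\omega(r/2)\le\omega(r)+\Theta r+CN\ell/r$, which is \eqref{iter}.

\emph{Step 3: removing the switching term.} Suppose that \eqref{Xi} fails. Then $\max_i\Xi_i$ attains its global maximum in the region $0<|z|<r$, where it is locally semiconvex. Add a perturbation of $C_b^2$ norm at most one. By Jensen's lemma, we may assume that the maximum is attained at a point $(x,y)$ of this region at which $\ow$ and $\uw$ have second order expansions and satisfy \eqref{aelambda} and its symmetric version.

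Let $i$ be a maximizing index, $a=\ow(x)$, $\eps=\eps(z)$ and $s=1+\eps n_i(a)$. Thus $i\in I(a+\eps\chi^+(a)-\uw(y))$. All terms of $H_i[\ow]$ and $H_i[\uw]$ other than $\cL^i$ are bounded by $CN$. The points $x_i^*$ and $y_i^*$ satisfy $L_q|x_i^*-y_i^*|\le\eps/8$, and $\eps\le1/m$ if $r_0$ is small. Lemma \ref{tilt} therefore gives
\[
G_i\big(\lambda q(y_i^*),\,a+\eps\chi^+(a),\,s(\cL^i\ow_i(x)+CN)\big)\ge0\ge G_i\big(\lambda q(y_i^*),\,\uw(y),\,\cL^i\uw_i(y)-CN\big).
\]
By \eqref{basic} there is a pair $(u,v)$ for which, writing $\cL=\cL^i_{u,v}$,
\begin{equation}\label{lower}
s\cL\ow_i(x)-\cL\uw_i(y)\ge-CN .
\end{equation}
The rates no longer appear.

\emph{Step 4: reflection coupling.} The matrix $\varsigma=(\sigma_i\sigma_i^*-\kappa\,\mathrm{Id})^{1/2}$ is bounded and Lipschitz in $x$. As in \cite{LR}, let $\hat z=z/|z|$ and
\[
\Sigma=\begin{pmatrix}\varsigma(x)&\sqrt\kappa\,\mathrm{Id}\\ \varsigma(y)&\sqrt\kappa\,(\mathrm{Id}-2\hat z\hat z^*)\end{pmatrix}.
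\]
Let $\mathbb L$ be the operator of the same form as $\cL$ at the point $(x,y)\in\R^{2n}$, with diffusion coefficient $\Sigma$ and jumps $(\gamma_i(x),\gamma_i(y))$. It reduces to $\cL$ on functions of either variable alone, and it is nonpositive at a global maximum.

For all $\xi$ we have $0\le|z+\xi|-|z|-\hat z\cdot\xi\le|\xi|^2/(2|z|)$. Together with (H1), this shows that any $C^2$ function $\vartheta$ on $[0,\infty)$ satisfies
\[
\big|\mathbb L\,\vartheta(|z|)-2\kappa\vartheta''(|z|)\big|\le C\big(|z|\,\|\vartheta'\|+|z|^2\|\vartheta''\|\big).
\]
Since $|\omega(r)|\le CN$, we obtain
\[
\mathbb L\,\psi(|z|)\le-2\kappa e^{-1}\Theta+C(N+r^2\Theta),\qquad|\mathbb L\eps|\le C .
\]

Let $X=n_i(a)\ow_i+\pi$ be the lower bound in \eqref{below}. If we replace $\chi_i^+(\ow)$ by $X$ in the perturbed function $\Xi_i$, then $(x,y)$ is still a global maximum point. The product rule reads
\[
\mathbb L(\eps X)=\eps\cL X+X\,\mathbb L\eps+(\Sigma^*D\eps)\cdot(\Sigma^*DX)+\int_E\Delta\eps\,\Delta X\,\nu(de),
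\]
where $\Delta$ denotes the increment under the jump. At $(x,y)$ we have $\eps\le Cr$, $|X|\le mM$ and $|DX|\le CN$. Also $|\Delta\eps|\le Cr(1\wedge|e|)$ and $|\Delta X|\le C(N+\alpha)(1\wedge|e|)$. Hence
\[
\mathbb L(\eps X)\ge\eps n_i(a)\cL\ow_i(x)-C(N+r\alpha).
\]
Applying $\mathbb L$ at the maximum point, we conclude that
\[
s\cL\ow_i(x)-\cL\uw_i(y)\le-2\kappa e^{-1}\Theta+C(N+r\alpha+r^2\Theta),
\]
with $C$ independent of $C_3$. Since $r\alpha=N/\sqrt r$, this contradicts \eqref{lower} when $r_0$ is small and $C_3$ is large.
\end{proof}

\section{Viscosity solutions of the limit system}

\subsection{Existence Theorem}

In this subsection and the next we assume \eqref{AV}. System \eqref{stat} can be written as $w=R^\lambda(x,w+H[w])$. Its formal limit is
\begin{equation}\label{limit}
w(x)=R\big(x,\ w(x)+H[w](x)\big),\qquad x\in\R^n,
\end{equation}
that is, $(w(x),H[w](x))\in\cZ(x)$. We test this inclusion against perturbed elements of $\cZ$. The idea of testing against the graph of an operator comes from B\'enilan's integral solutions \cite{Be}.

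Let $x_0\in\R^n$, $\zeta\in\cZ(x_0)$ and $0<\delta\le1/m$. We call $\cT^-_\delta\zeta$ an \emph{upper pair} and $\cT_\delta^+\zeta$ a \emph{lower pair}. Their \emph{domain} is the open set $\{x:8L_q|x-x_0|<\delta\}$.

\begin{definition}\label{def}
A function $w\in\Lip$ is a viscosity subsolution of \eqref{limit} if the following holds. Let $(c,h)$ be an upper pair, let $x$ be in its domain, and put $I=I(w(x)-c)$. Let $\varphi_i$, $i\in I$, be test functions at $x$ with a common jet, such that $\varphi_i\ge w_i$ with equality at $x$. Then
\[
\max\big(H_i[\varphi_i,w(x)](x)-h_i\big)\ge0\quad\text{for some }i\in I.
\]
For a supersolution we use lower pairs, $I=I(c-w(x))$ and $\varphi_i\le w_i$, and we require $\max(h_i-H_i[\varphi_i,w(x)](x))\ge0$ for some $i\in I$. A viscosity solution is a function with both properties.
\end{definition}

\begin{theorem}\label{thm-ex}
Assume {\rm(H1)--(H4)}, \eqref{AV}, $\tau\le\tau_0$ and $g\in\Lip$. The functions $w^\lambda=J^\lambda_\tau g$ have locally uniform limit points as $\lambda\to\infty$. Every such limit point is a viscosity solution of \eqref{limit}.
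\end{theorem}

\begin{proof}
Limit points $w\in\Lip$ exist by Theorem \ref{thm-lip}. We check the subsolution property, with $(c,h)$, $x$, $I$, $\varphi_i$ as in Definition \ref{def}. By Lemma \ref{Z}(i) and \eqref{robust}, there are $(c^\lambda,h^\lambda)\to(c,h)$ such that
\[
G(\lambda q(y),c^\lambda,h^\lambda)\le0\quad\text{for all $y$ in the domain of the pair.}
\]
Let $\phi_i$ be obtained from $\varphi_i$ as in \eqref{smooth}. On a small closed ball around $x$, the functions $\phi_i-c_i$, $i\in I$, all equal one function $\phi$. If the ball is small enough, then $w_j-c_j-\phi\le0$ on it for all $j\in\M$, with equality only at $x$ and for $j\in I$.

Maximize $w^\lambda_j-c_j^\lambda-\phi$ over this ball and over $j$. Along a subsequence, the maximum is attained at points $x_\lambda\to x$ and at a fixed index $i\in I$. In particular $i\in I(w^\lambda(x_\lambda)-c^\lambda)$. Since $\phi_i>w_i$ off $x$, the point $x_\lambda$ also maximizes $w_i^\lambda-\phi_i$ over $\bar B(x,L+1)$ for large $\lambda$. The viscosity inequality for \eqref{stat} and \eqref{basic} give
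\[
\max\big(H_i[\phi_i,w^\lambda(x_\lambda)](x_\lambda)-h_i^\lambda\big)\ge0 .
\]
Let $\lambda\to\infty$, and then let $\eta\to0$ along a sequence on which $i$ is constant.
\end{proof}

\subsection{Uniqueness Theorem}

\begin{theorem}\label{thm-un}
Under the assumptions of Theorem \ref{thm-ex}, let $w\in\Lip$ be a viscosity subsolution and $w'\in\Lip$ a viscosity supersolution of \eqref{limit}. Then $w\le w'$. Consequently \eqref{limit} has exactly one viscosity solution $J_\tau g\in\Lip$, and $J^\lambda_\tau g\to J_\tau g$ locally uniformly.
\end{theorem}

Definition \ref{def} applies only when the relevant components have a common jet. We first show that this restriction disappears almost everywhere. The triples $(x_0,\zeta,\delta)$ that define the pairs form a separable metric space. Fix a countable dense set of them, and call the corresponding pairs \emph{selected}. Let $N\ge1$ be a Lipschitz constant of $w$ and $w'$, and put $\ell=N/\alpha$. Constants may now depend on $w$ and $w'$, but not on $\alpha\ge1$.

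\begin{lemma}\label{ae}
For almost every $x$, and for every upper pair $(c,h)$ whose domain contains $\bar B(x,\ell)$,
\[
\big(\ow(x),\ H[\ow](x)+C/\alpha\big)\lhd(c,h).
\]
\end{lemma}

\begin{proof}
By locality, for a.e.\ $x$ and every selected pair $(c,h)$, the functions $\ow_i$ with $i\in I=I(\ow(x)-c)$ have a common jet at $x$. Their common maximizer $x^*$ lies in $\bar B(x,\ell)$. By \eqref{shift}, $I(w(x^*)-c)=I$. Apply Definition \ref{def} at $x^*$ with the test functions of Lemma \ref{transfer}, and let $\eta\to0$. Since $C_1d-\alpha d^2\le C_1^2/(4\alpha)$, the claim holds for selected pairs. It extends to all pairs at the same point $x$, because $\lhd$ is closed and the condition on the domain is open.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-un}]
Let $F=\max_i(w_i-w_i')$.

\emph{Step 1: the case $L_q=0$.} Every domain is $\R^n$, so we can let $\delta\to0$ in Lemma \ref{ae} and in its version for $w'$. Lemma \ref{Z}(iii) gives
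\[
\big(\ow,H[\ow]+C/\alpha\big)\lhd\big(\uw',H[\uw']-C/\alpha\big)\quad\text{a.e.}
\]
By Lemmas \ref{abp}(i) and \ref{maxpr}, $\ow-\uw'\le C/\alpha$. Letting $\alpha\to\infty$ gives $F\le0$. In the remaining steps we assume (H4)(a) and $L_q>0$.

\emph{Step 2: the contact sets of $F$ have positive measure.} Let $\delta=9L_q\ell$ and $\eps=8m\delta$, with $\alpha$ so large that $\eps\le1/m$. Note that $\eps\alpha$ does not depend on $\alpha$. Define
\[
\tilde w=\ow+\eps\chi^+(\ow),\qquad\tilde w'=\uw'+\eps\chi^-(\uw').
\]
These functions are semiconvex and semiconcave, respectively. Write $\cL\tilde w=(\cL^i\tilde w_i)_i$. We claim that, for a.e.\ $x$,
\begin{equation}\label{exact}
\big(\tilde w(x),\ \cL\tilde w(x)+C\big)\lhd(c,h)\qquad\text{for all }(c,h)\in\cZ(x).
\end{equation}

Fix $x$ at which Lemma \ref{ae} holds and $\tilde w$ has a second order expansion. Let $a=\ow(x)$ and $(c,h)\in\cZ(x)$. Choose $i\in I(\tilde w(x)-c)$ and put $s=1+\eps n_i(a)$. By \eqref{corner},
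\[
(c_j-c_i)/s\ge a_j-a_i+\tfrac\eps4|a_j-a_i|,\qquad j\in\M.
\]
By Lemma \ref{Z}(ii), $(c',h')=\cT^-_\delta(c/s,h/s)$ is an upper pair, and its domain contains $\bar B(x,\ell)$. We have $c_j'-c_i'=\theta_j(c_j-c_i)/s$ with $1\le\theta_j\le1+\eps/8$. It follows that $c'_j-c'_i\ge a_j-a_i$, with equality only if $a_j=a_i$ and $c_j=c_i$. So every $j\in I(a-c')$ belongs to $I(\tilde w(x)-c)$ and satisfies $n_j(a)=n_i(a)$.

Lemma \ref{ae} provides such an index $j$ and a pair $(u,v)$ with
\[
\cL^j_{u,v}\ow_j(x)+C\ge h'_j(u,v)=\theta h_j(u,v)/s,\qquad\theta\in\{1-\eps/8,\ 1+\eps/8\}.
\]
Write $s/\theta=1+\eps\beta$. Then $|\beta-n_j(a)|\le\frac12$, so \eqref{below} applies. It gives
\[
h_j(u,v)\le(1+\eps\beta)\cL^j_{u,v}\ow_j(x)+C\le\cL^j_{u,v}\tilde w_j(x)+C\eps\alpha+C .
\]
This proves \eqref{exact}.

Combine \eqref{exact} and its symmetric version with Lemma \ref{Z}(iii). For a.e.\ $x$ we find $i\in I(\tilde w(x)-\tilde w'(x))$ and $(u,v)$ such that $\cL^i_{u,v}(\tilde w_i-\tilde w_i')(x)\ge-C$. The semiconvex function $F_\alpha=\max_j(\tilde w_j-\tilde w'_j)$ touches $\tilde w_i-\tilde w_i'$ from above at $x$. Hence $\max_{i,u,v}\cL^i_{u,v}F_\alpha\ge-C$ a.e. Since $F_\alpha\to F$ uniformly, Lemma \ref{abp}(ii) yields
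\begin{equation}\label{positive}
|\Gamma(F,K,B)|>0\quad\text{for all $K>0$ and all balls }B.
\end{equation}

\emph{Step 3: the inequality for $w$ itself.} Let $(c,h)$ be a selected upper pair with domain $O$, and let $Y=\max_i(w_i-c_i)$. We claim that for a.e.\ $x\in O$ there is an integer $K$ with $\cE^KY(x)=Y(x)$. This is a one-sided form of the almost everywhere differentiability of viscosity solutions, compare \cite{CCKS}.

By Lemma \ref{ae}, the functions $Y_\alpha=\max_i(\ow_i-c_i)$ satisfy $\max_{i,u,v}\cL^i_{u,v}Y_\alpha\ge-C-\|h\|$ a.e.\ on any compact subset of $O$, once $\alpha$ is large. Let $\bar B(y,3r)\subset O$ and take an integer $K\ge N/r$. Then $\Gamma(Y,K,\bar B(y,r))\subset\bar B(y,2r)$. By Lemma \ref{abp}(ii), this contact set fills a positive fraction of $\bar B(y,2r)$ that does not depend on $r$. So the set where the claim fails has no density point in $O$, and the claim follows.

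Define
\[
A(x)=\{j\in\M:\ \cE^Kw_j(x)=w_j(x)\text{ for all large }K\}.
\]
We have $\cE^Kw_j\le\cE^KY+c_j$. Hence $I(w(x)-c)\subset A(x)$ for a.e.\ $x\in O$. By locality, for a.e.\ $x\in O$ and every integer $K$, those functions $\cE^Kw_j$ with $j\in I(w(x)-c)$ that touch $w_j$ at $x$ have a common jet there.

Discard the countably many exceptional null sets, and fix $x$. Fix an integer $K$ such that $\cE^Kw_j(x)=w_j(x)$ for all $j\in A(x)$. For $j\in A(x)$, let $\varphi_j$ be \emph{any} test function that touches $w_j$ from above at $x$ and has the jet of $\cE^Kw_j$. Put $k_j=H_j[\varphi_j,w(x)](x)$ for $j\in A(x)$, and let $k_j$ be an \emph{arbitrary} constant for $j\notin A(x)$. Definition \ref{def} gives $(w(x),k)\lhd(c,h)$ for every selected upper pair whose domain contains $x$. By density, and then by letting $\delta\to0$,
\begin{equation}\label{point}
(w(x),k)\lhd\zeta\qquad\text{for all }\zeta\in\cZ(x).
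\end{equation}
In the same way, the envelopes $\cE_Kw'_j$ define a set $A'(x)$ and functions $k'_j$, and $\zeta\lhd(w'(x),k')$ for all $\zeta\in\cZ(x)$.

\emph{Step 4: conclusion.} Fix $K_0\le1$ and a ball $B$, and write $\hat F=\cE^{K_0}F$. By \eqref{positive} and locality, we can choose $x\in\Gamma(F,K_0,B)$ at which Step 3 applies, at which $\hat F$ has a second order expansion, and with the following property. For every $i$ and every integer $K$, if $\cE^Kw_i-\cE_Kw_i'$ and $\hat F$ agree at $x$, then so do their jets.

Take $K$ large. For $i\in I(w(x)-w'(x))\cap A(x)\cap A'(x)$ these two functions do agree at $x$. For such $i$, set
\[
\varphi_i=\min\{\cE^Kw_i,\ w'_i+\hat F\},\qquad\varphi_i'=\varphi_i-\hat F .
\]
Then $\varphi_i\ge w_i$ and $\varphi'_i\le w_i'$, with equality at $x$. The function $\varphi_i$ lies between $\min\{\cE^Kw_i,\cE_Kw'_i+\hat F\}$ and $\cE^Kw_i$. So $\varphi_i$ is a test function with the jet of $\cE^Kw_i$, and $\varphi'_i$ is one with the jet of $\cE_Kw'_i$. For the other indices in $A(x)$ and $A'(x)$, use the envelopes themselves as test functions.

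Finally, put $k_j=-P$ for $j\notin A(x)$ and $k'_j=P$ for $j\notin A'(x)$, where $P>0$ exceeds the norms of all other components of $k$ and $k'$. By \eqref{point} and Lemma \ref{Z}(iii), there is $i\in I(w(x)-w'(x))$ with $\max(k_i-k'_i)\ge0$. The choice of $P$ forces $i\in A(x)\cap A'(x)$. Since $\varphi_i-\varphi'_i=\hat F$, Lemma \ref{maxpr} applies with $\mu=0$, and $F\le0$.

The last assertion of the theorem now follows from Theorems \ref{thm-lip} and \ref{thm-ex}.
\end{proof}

\subsection{Convergence of the lower value functions}

Under \eqref{AV}, the map $J_\tau$ inherits the bound \eqref{contr}. It therefore extends, by continuity in $\|\cdot\|_*$, to all bounded continuous $g$. To describe the terminal layer, let $a(\theta,x)$ solve the ordinary differential equation
\begin{equation}\label{ode}
\partial_\theta a=G(q(x),a,0),\qquad a(0,x)=\Phi(x).
\end{equation}

\begin{theorem}\label{thm-main}
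Let $b,\sigma,\gamma,\rho,q$ satisfy {\rm(H1)}, {\rm(H3)} and {\rm(H4)}. The following are equivalent.

{\rm(i)} The frozen games have an asymptotic value, that is, \eqref{AV} holds.

{\rm(ii)} For all $f$ and $\Phi$ that satisfy {\rm(H2)} with some constant, $W^\lambda$ converges locally uniformly on $[0,T)\times\R^n$ as $\lambda\to\infty$.

\noindent In this case the limit is
\begin{equation}\label{formula}
W(t,\cdot)=\lim_{p\to\infty}\big(J_{(T-t)/p}\big)^p\,\Pi,\qquad\Pi(x)=\lim_{\theta\to\infty}a(\theta,x),
\end{equation}
where $J_\tau g$ is the solution of \eqref{limit}. Moreover $W(t,\cdot)\to\Pi$ locally uniformly as $t\uparrow T$. Both {\rm(i)} and {\rm(ii)} hold under the hypotheses of Proposition \ref{semialg}.
\end{theorem}

We need two lemmas, which are proved in the Appendix. Neither uses \eqref{AV}.

\begin{lemma}\label{layer}
The limit $\Pi$ in \eqref{formula} exists locally uniformly. It is bounded and continuous, and $G(q(x),\Pi(x),0)=0$. For each fixed $\theta$, $S^\lambda(\theta/\lambda)\Phi\to a(\theta,\cdot)$ uniformly as $\lambda\to\infty$.
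\end{lemma}

\begin{lemma}\label{local}
Let $g\in\Lip$ and $h\in\cH$, and let $w$ solve \eqref{stat} with $f_i+h_i/\tau$ in place of $f_i$. For small $\tau$,
\[
\big\|w(x)-R^{\tau\lambda}(x,g(x)+h)\big\|\le C\tau^{1/3},
\]
where $C$ does not depend on $x$, $\tau$ or $\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-main}]
\emph{Step 1: {\rm(i)} implies {\rm(ii)}.} We pass from resolvents to semigroups as in \cite{BP}. By Theorem \ref{thm-un} and \eqref{contr}, $\|J_\tau^\lambda g^\lambda-J_\tau g\|_*\to0$ whenever $g^\lambda,g\in\Lip$ and $\|g^\lambda-g\|_*\to0$. Fix $g$ and $\tau$, and put $\Psi^\lambda=J^\lambda_\tau g$ and $\Psi=J_\tau g$. By induction, $(J^\lambda_{s/p})^p\Psi^\lambda\to(J_{s/p})^p\Psi$ for each large $p$. The estimates \eqref{CL} are uniform in $\lambda$. Hence
\begin{equation}\label{prepared}
S^\lambda(s)\Psi^\lambda\ \longrightarrow\ \lim_{p\to\infty}(J_{s/p})^p\Psi\quad\text{in }\|\cdot\|_*,\text{ uniformly in }s\in(0,T].
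\end{equation}
The right side is Lipschitz in $s$ and tends to $\Psi$ as $s\downarrow0$.

Let $\eta>0$. By Lemma \ref{layer}, $R^{\tau\lambda}(x,\Pi(x))=\Pi(x)$. So Lemma \ref{local} with $h=0$ gives $\|\Psi^\lambda-\Pi\|_*\le\|g-\Pi\|_*+C_g\tau^{1/3}$. Choose first $g$ and then $\tau$ so that this is at most $\eta$. Choose $\theta$ with $\|a(\theta,\cdot)-\Pi\|_*\le\eta$. For large $\lambda$, Lemma \ref{layer} gives $\|S^\lambda(\theta/\lambda)\Phi-\Psi^\lambda\|_*\le3\eta$. By \eqref{contr} and \eqref{CL},
\[
\|S^\lambda(s)\Phi-S^\lambda(s)\Psi^\lambda\|_*\le C\eta+C_\eta/\lambda,\qquad\theta/\lambda\le s\le T .
\]
We also have $\|(J_{s/p})^p\Psi-(J_{s/p})^p\Pi\|_*\le C\eta$. Here $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, \eqref{prepared} implies (ii), formula \eqref{formula}, and the assertion about $t\uparrow T$.

\emph{Step 2: {\rm(ii)} implies {\rm(i)}.} Fix $h\in\cH$ and a small $\tau$. In \eqref{main}, take $\Phi=0$ and the driver $(h_i(u,v)-a_i)/\tau$. Let $w^\lambda$ be the function of Lemma \ref{local} for $f=0$ and $g=0$. It is a stationary solution of the same equations. Comparison gives $\|W^\lambda(0,\cdot)-w^\lambda\|\le\|h\|e^{-T/\tau}$. Since $W^\lambda(0,x)$ converges,
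\[
\limsup_{\lambda,\lambda'\to\infty}\|R^\lambda(x,h)-R^{\lambda'}(x,h)\|\le C\big(\tau^{1/3}+e^{-T/\tau}\big).
\]
Letting $\tau\to0$ proves \eqref{AV}.
\end{proof}

\subsection{The upper value function and two examples}

All the proofs remain valid if $\sup_u\inf_v$ is replaced by $\inf_v\sup_u$ in both \eqref{main} and \eqref{shapley}. So Theorem \ref{thm-main} also holds for the upper value functions of \cite{LLLW}. If, in addition, Isaacs' condition holds in \eqref{main} for every $\lambda$, it is a statement about the values of the games.

\begin{example}\label{ex1}
The following rates are of the type used in \cite{SV,Vi,Zi}. Let $m=4$ and $U=V=[0,1]$, and let the only nonzero rates be
\[
q_{12}=u,\qquad q_{13}=u^2,\qquad q_{21}=v,\qquad q_{24}=v^2 .
\]
By Proposition \ref{semialg} and Theorem \ref{thm-main}, $W^\lambda$ converges. Let $h$ be constant in $(u,v)$ and $c_3<c_1\le c_2<c_4$, with $d=c_2-c_1$ small. Then
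\[
G_1(\lambda q,c,h)=h_1+\frac{\lambda d^2}{4(c_1-c_3)},\qquad G_2(\lambda q,c,h)=h_2-\frac{\lambda d^2}{4(c_4-c_2)} .
\]
By Lemma \ref{Z}(i), $\cZ$ contains all pairs with $c_3<c_1=c_2<c_4$, $h_3=h_4=0$, $h_1\le0\le h_2$ and
\[
(c_1-c_3)h_1+(c_4-c_2)h_2=0 .
\]
On this part of $\cZ$, the limit system averages the operators of regimes 1 and 2 with weights proportional to $w_1-w_3$ and $w_4-w_2$. This relation is quasilinear even when those operators are linear.

Now replace $U$ by $\{0\}\cup\{4^{-l}:l\ge0\}$ and take $h=(0,1,0,1)$. For $\lambda\ge1$, solving \eqref{shapley} gives
\[
R_1^\lambda(h)=\frac{\mu_\lambda}{\mu_\lambda+\frac12+\lambda^{-1/2}},\qquad\mu_\lambda=\max_{u\in U}\frac{\sqrt\lambda\,u}{1+\lambda u^2}.
\]
This tends to $1/2$ along $\sqrt\lambda=4^l$ and to $4/9$ along $\sqrt\lambda=2\cdot4^l$, as in \cite{Zi}. So both statements of Theorem \ref{thm-main} can fail.
\end{example}

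\begin{example}\label{ex2}
The inequality in (H3) cannot be weakened to Lipschitz continuity. Take $n=1$, $m=3$, $\sigma_i=1$, $\Phi=(1,0,0)$, and no controls, drift, jumps or driver. For $x>0$ let $\vartheta(x)=\sin^2\log\log(e+1/x)$ and
\[
q_{31}=\vartheta(x)(x\wedge1)^2,\qquad q_{32}=(1-\vartheta(x))(x\wedge1)^2 .
\]
Let all other rates, and all rates for $x\le0$, be zero. These rates are bounded and Lipschitz, and \eqref{AV} holds.

Let $X$ be a Brownian motion started at $0$, and let $\mathfrak t$ be the time at which regime 3 is left. Then $W_3^\lambda(0,0)=\mathbb E[\vartheta(X_{\mathfrak t});\,\mathfrak t\le T]$. By Brownian scaling, $\mathfrak t\to0$ in probability, and $\lambda^{1/4}X_{\mathfrak t}$ converges in law to a finite positive random variable. Hence $W_3^\lambda(0,0)=\vartheta(\lambda^{-1/4})+o(1)$, which has no limit.
\end{example}

\section{Appendix: Proofs of Lemmas \ref{layer} and \ref{local}}

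\begin{proof}[Proof of Lemma \ref{layer}]
\emph{Step 1: fixed $x$.} The flow of \eqref{ode} preserves order and commutes with the addition of scalars. It is therefore nonexpansive. Its orbits are bounded because $0$ is an equilibrium.

Fix $s>0$. The quantity $\max_i(a_i(\theta+s)-a_i(\theta))$ is nonincreasing in $\theta$; call its limit $d$. Let $c(\cdot)$ be the orbit starting from a limit point of $a$. The functions $y_i(\theta)=d-c_i(\theta+s)+c_i(\theta)$ are nonnegative, and at each $\theta$ one of them vanishes. They satisfy $y_i'\ge-Cy_i$, so a function $y_i$ that becomes positive stays positive. Hence some $y_i$ vanishes identically. Then $c_i(ls)=c_i(0)+ld$ for all integers $l\ge0$, and boundedness gives $d=0$.

The same argument applies to the minimum. So $c$ is constant, and the limit point is an equilibrium. By nonexpansiveness, the whole orbit converges to it.

\emph{Step 2: uniformity.} Let $c=\Pi(x_0)$ and let $\eta>0$ be small. There is $\theta_0$ such that $\|a(\theta_0,x)-c\|\le\eta$ for all $x$ near $x_0$. By \eqref{robust}, for $x$ near $x_0$ the vector $c+\eta\chi^-(c)$ is a stationary supersolution of \eqref{ode}, and $c+\eta\chi^+(c)$ is a stationary subsolution. This remains true after adding scalars. Thus $\|a(\theta,x)-c\|\le(1+2m\|c\|)\eta$ for all $\theta\ge\theta_0$ and all such $x$. This proves continuity of $\Pi$ and locally uniform convergence.

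\emph{Step 3: the fast time scale.} On a bounded interval of $\theta$, the function $a$ is Lipschitz in $x$. Its mollification $a^\eta$ in $x$ at scale $\eta$ satisfies \eqref{ode} up to an error $C\eta$. In the variable $\theta=\lambda(T-t)$, the remaining terms of \eqref{main}, evaluated on $a^\eta$, are bounded by $C_\eta/\lambda$. Comparison gives $\|S^\lambda(\theta/\lambda)\Phi-a(\theta,\cdot)\|\le C\eta+C_\eta/\lambda$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Comparison with constants bounds $w$ independently of $\tau$ and $\lambda$. Fix $x_0$, and let $r=\tau^{1/3}$, $c=R^{\tau\lambda}(x_0,g(x_0)+h)$ and $k=g(x_0)+h-c$. Put $(c',k')=\cT^-_{8L_qr}(c,k)$. Then $\|c'-c\|+\|k'-k\|\le Cr$. By \eqref{robust}, $G(\tau\lambda q(x),c',k')\le0$ for $x\in\bar B(x_0,r)$.

Choose a smooth $\phi\ge0$ with $\phi(x_0)=0$ and $\|\phi\|_{C^2}\le C/r^2$ that equals a constant larger than $2\|w\|+2\|c'\|$ outside $B(x_0,r)$. Then $w_j-c'_j-\phi$ attains its global maximum at some index $i$ and some point $x\in B(x_0,r)$. Multiply the viscosity inequality at $x$ by $\tau$ and apply \eqref{basic}. For some $(u,v)$ we get
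\[
C\tau/r^2+g_i(x)+h_i(u,v)-w_i(x)\ge k'_i(u,v)\ge g_i(x_0)+h_i(u,v)-c_i-Cr .
\]
Hence $w_i(x)-c_i\le Cr$. By maximality, $w_j(x_0)-c'_j\le w_i(x)-c'_i\le Cr$ for every $j$. The lower bound is symmetric.
\end{proof}

\end{document}
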